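# A short proof of the risk expansion for two-stage active learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanamori (2002) expanded beyond first order the Kullback–Leibler risk of a two-stage active learning algorithm. We give a short proof of his theorem. The main step shows that the risk of any two-stage plan is, up to a small error, the mean of the design criterion at the design actually used. The three cases of the theorem then follow from a Taylor expansion of that criterion. The original paper leaves its regularity conditions unstated. We assume a smooth identifiable model, compact convex parameter sets, moments of all orders and a nondegenerate optimal design, and we show that nondegeneracy cannot simply be dropped. The proof also removes one remainder term.

*Key words and phrases:* Active learning, Kullback–Leibler risk, maximum likelihood, two-stage design.

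## 1. Introduction

Let an output $y$ be generated from an input $x$ by a density $p(y\mid x,\theta^*)$ in a model indexed by $\theta\in\Theta\subset\mathbb R^d$. For an input distribution $r$, put

$$KL(\theta\mid r)=\iint r(x)\,p(y\mid x,\theta^*)\log\frac{p(y\mid x,\theta^*)}{p(y\mid x,\theta)}\,dy\,dx .$$

The risk of an estimator $\hat\theta$ based on $T$ observations is $R=\mathrm E\,KL(\hat\theta\mid q)$, where $q$ is the unknown distribution of future inputs. Passive learning draws every training input from $q$. Active learning may also draw from a family $Q=\{r(\cdot\mid\xi):\xi\in\Xi\subset\mathbb R^k\}$.

Choosing the inputs is a problem of optimal design (Fedorov (1972)), and the best choice depends on $\theta^*$ and $q$. Kanamori (2002) estimates it from a pilot sample of size $t$. His Theorem 3.1 gives the resulting risk in three cases, according as the optimal share of inputs from $q$ is zero, intermediate or one.

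Several other works treat related questions. Dette *et al.* (2010) expand the information matrix of two-stage adaptive designs. Chaudhuri *et al.* (2015) give finite-sample bounds for two-stage active learning by maximum likelihood. Sheena (2015) expands the risk of the maximum likelihood estimator (mle) for independent, identically distributed data. Closest to our approach is Theorem 3 of Wang and Xi (2026), on inverse-probability weighting in a finite population. There too the risk is the design criterion plus a cost of learning the design, and reuse of the pilot affects only the remainder. Their estimator, loss and sampling scheme differ from ours, and we have not examined their supplementary proofs.

The only earlier proof of Kanamori's theorem known to us is his own. It introduces an auxiliary mle from the second-stage data and expands the full mle around it, reaching a conditional variance with twelve remainder terms. It also appeals to large deviation theory and uses a leave-one-out calculation. We keep his idea of conditioning on the pilot, but need none of these devices. We expand the full mle once, around $\theta^*$. The loss becomes a quadratic form plus a cubic form in one centered average. The quadratic form gives the design criterion, and the cubic form is negligible whatever its coefficients are. A single deterministic lemma handles the pilot mle, the final mle and the estimated design.

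The tools are classical. Polynomial expansions of the mle appear in Bhattacharya and Ghosh (1978), and stability of minimizers under quadratic growth in Bonnans and Shapiro (2000). Sobolev's inequality is used to bound moments of likelihood fields in Yoshida (2011).

Section 2 gives our regularity conditions and the reduction to the design criterion. Section 3 states the theorem for a nondegenerate optimal design. Section 4 shows that the original statement needs two qualifications: its last case can fail at a degenerate optimum, and a constant that it calls positive can be zero. The proofs of the reduction and the theorem are in the Appendix.

## 2. Risk of a two-stage distribution of the inputs

Write $z=(x,y)$ and $\ell(z,\theta)=\log\{p(y\mid x,\theta^*)/p(y\mid x,\theta)\}$. The Fisher information matrices are

$$G(\theta;x)=\int p(y\mid x,\theta)\nabla^2\ell(z,\theta)\,dy,$$

$$G(\theta,q)=\int G(\theta;x)q(x)\,dx,\qquad H(\theta,\xi)=\int G(\theta;x)r(x\mid\xi)\,dx .$$

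We abbreviate $G=G(\theta^*,q)$. The sets $\Theta$ and $\Xi$ are compact and convex with nonempty interiors, and $\theta^*$ is interior to $\Theta$. We assume the following.

**(R1)** The function $\ell(z,\cdot)$ is $C^4$. Its $C^4$ norm has moments of all orders, each bounded uniformly over the input distributions $r\in Q\cup\{q\}$. Given $x$, the vector $\nabla\ell(z,\theta^*)$ has mean zero and covariance $G(\theta^*;x)$.

**(R2)** The function $G(\cdot\,;x)$ is $C^2$, and its $C^2$ norm has moments of all orders under $q$. The function $H$ is $C^4$. The matrices $G$ and $H(\theta^*,\xi)$, $\xi\in\Xi$, are nonsingular.

**(R3)** Outside each neighborhood of $\theta^*$, $KL(\theta\mid r)$ is bounded away from zero, uniformly in $r\in Q\cup\{q\}$.

A *design* is a point $\delta=(w,\xi)\in[0,1]\times\Xi$, where $w$ is the share of inputs drawn from $q$. Its information and its criterion are

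$$K(\delta)=wG+(1-w)H(\theta^*,\xi),\qquad \Phi(\delta)=\operatorname{Tr}GK(\delta)^{-1}.$$

A *two-stage plan* first observes a pilot $D_0=(z_1,\dots,z_t)$, $0\le t\le T$, with independent inputs from $q$. It chooses an integer $n\in[t,T]$ and a point $\hat\xi\in\Xi$ as measurable functions of $D_0$. Given $D_0$, the remaining observations are independent. Their inputs come from $q$ for $s\le n$ and from $r(\cdot\mid\hat\xi)$ for $s>n$. The design actually used is $\tilde\delta=(n/T,\hat\xi)$, and $\hat\theta$ is the mle from all $T$ observations.

**Lemma 2.1.** *Under (R1)–(R3) there is a constant $c$ such that, for every $T$, every two-stage plan and every nonrandom design $\delta$,*

$$\Big|R-\frac{\mathrm E\,\Phi(\tilde\delta)}{2T}\Big|\le\frac{c}{T^2}\Big\{1+\sqrt t+t\,\big(\mathrm E|\tilde\delta-\delta|^2\big)^{1/2}\Big\}. \tag{2.1}$$

Passive learning is the plan with $t=0$ and $n=T$. Since $\Phi(1,\xi)=d$, its risk is $d/2T+O(T^{-2})$.

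## 3. Active learning algorithm

For a symmetric matrix $S$, let

$$\Psi(\delta,S,\theta)=\operatorname{Tr}S\{wS+(1-w)H(\theta,\xi)\}^{-1},$$

so that $\Phi=\Psi(\cdot,G,\theta^*)$. Kanamori's algorithm is the following two-stage plan.

**ALA($t$)**

*Step 1.* Observe the pilot. Compute its mle $\hat\theta_0$ and $\hat G=t^{-1}\sum_{s\le t}G(\hat\theta_0;x_s)$.

*Step 2.* Let $\hat\delta=(\hat w,\hat\xi)$ minimize $\Psi(\cdot,\hat G,\hat\theta_0)$.

*Step 3.* Complete the sample with $n=\max(t,\lceil\hat wT\rceil)$.

*Step 4.* Return the mle $\hat\theta$ from all the data.

Any measurable choice is allowed when a minimizer is not unique or Step 2 is undefined.

Let $\delta^*=(w^*,\xi^*)$ minimize $\Phi$. We call the optimum *nondegenerate* in the following three cases.

**(i)** $w^*=0$. The minimizer is unique, $\xi^*$ is interior, the Hessian $\Lambda$ of $\Phi(0,\cdot)$ at $\xi^*$ is positive definite, and

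$$B:=\tfrac12\partial_w\Phi(\delta^*)=\tfrac12\operatorname{Tr}GH(\theta^*,\xi^*)^{-1}\{H(\theta^*,\xi^*)-G\}H(\theta^*,\xi^*)^{-1}>0 .$$

**(ii)** $0<w^*<1$. The minimizer is unique, $\xi^*$ is interior, and the Hessian $\Lambda$ of $\Phi$ at $\delta^*$ is positive definite.

**(iii)** $w^*=1$ for every minimizer, and $\partial_w\Phi(1,\xi)=\operatorname{Tr}G^{-1}H(\theta^*,\xi)-d<0$ for all $\xi$.

These conditions make explicit what the original argument uses. It sets the gradient to zero in (A.14), solves a system with the Hessian in (A.21), and takes $\hat w=w^*$ at the endpoints. The inequality $B>0$ is part of the original statement.

We write $u$ for the free variable: $u=\xi$ in case (i) and $u=\delta$ in case (ii).

**Theorem 3.1** (Kanamori (2002)). *Assume (R1)–(R3). Let $t=o(T)$ and $T^\epsilon/t\to0$ for some $\epsilon\in(0,1)$. In cases (i) and (ii) the limit*

$$\Sigma=\lim_{t\to\infty}t\,\mathrm E(\hat u-u^*)(\hat u-u^*)'$$

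*exists and is given explicitly by (A.9). The risk of ALA($t$) is as follows.*

*In case (i), with $A=\frac14\operatorname{Tr}\Lambda\Sigma$,*

$$R=\frac{\Phi(\delta^*)}{2T}+\frac{A}{Tt}+\frac{Bt}{T^2}+O\Big(\frac{\sqrt t}{T^2}+\frac{t^2}{T^3}+\frac1{Tt^{3/2}}\Big). \tag{3.1}$$

*In case (ii), with $C=\frac14\operatorname{Tr}\Lambda\Sigma$,*

$$R=\frac{\Phi(\delta^*)}{2T}+\frac{C}{Tt}+O\Big(\frac{\sqrt t}{T^2}+\frac1{Tt^{3/2}}\Big). \tag{3.2}$$

*In case (iii),*

$$R=\frac d{2T}+O\Big(\frac1{T^2}\Big). \tag{3.3}$$

*The constants $A$ and $C$ are nonnegative, and are positive exactly when $\Sigma\ne0$.*

The proof is given in the Appendix.

The matrix $\Sigma$ is Kanamori's $(\alpha^{ij})$ in case (i) and his $(\beta^{ij})$ in case (ii). The remainder in (3.1) is $o(1/(Tt)+t/T^2)$, which gives his (3.6). Formula (3.2) is his (3.7) without the remainder term $t^{3/2}/T^{5/2}$, and (3.3) is his (3.8).

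**Corollary 3.1.** *Assume (R1)–(R3) and $\Sigma\neq0$, and consider pilot sizes allowed by Theorem 3.1. Call $R-\Phi(\delta^*)/2T$ the excess risk.*

*In case (i), the excess risk is asymptotically smallest for $t\sim\sqrt{AT/B}$.*

*In case (ii), $t=\lceil T^{2/3}\rceil$ gives excess risk $O(T^{-5/3})$, whereas any $t=O(T^{3/5})$ gives at least a positive multiple of $T^{-8/5}$.*

Indeed, in case (i) the excess risk is asymptotic to $A/(Tt)+Bt/T^2$. In case (ii) it is asymptotic to $C/(Tt)$ when $t=O(T^{3/5})$, and the bound for $t=\lceil T^{2/3}\rceil$ is read from (3.2).

The first assertion is Kanamori's. The second shows that the order $T^{3/5}$ in his Corollary 3.1 is not optimal. That order comes from balancing $C/(Tt)$ against the remainder term we have removed.

*Remark.* For noncompact $\Theta$, suppose that (R1)–(R3) hold on a closed ball about $\theta^*$. Suppose also that both mles leave the ball with probability $O(T^{-4})$ and that the loss has a bounded second moment. By the Cauchy–Schwarz inequality, restricting the algorithm to the ball changes the risk by $O(T^{-2})$. Hence (3.1)–(3.3) remain valid.

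## 4. Examples

In both examples $x\in\{1,2\}$, $\Theta$ is a box with $\theta^*$ in its interior, and (R1)–(R3) hold.

*Example 1.* (The strict inequality in (iii) cannot be dropped.) Let $y\sim N(\theta^x,1)$ with $\theta=(\theta^1,\theta^2)$. Let $q(1)=1/2$ and $r(1\mid\xi)=\xi\in[2/3,3/4]$. Then

$$\Phi(\delta)=\frac{2}{1-4(1-w)^2(\xi-1/2)^2}\ \ge\ 2+\tfrac29(1-w)^2 .$$

Every minimizer has $w^*=1$, but $\partial_w\Phi(1,\xi)=0$.

Let $\hat q=1/2-s$ be the share of pilot inputs equal to 1. Step 2 minimizes $\hat q/\kappa+(1-\hat q)/(1-\kappa)$, where $\kappa=w\hat q+(1-w)\xi$. For small $s>0$ the minimum is attained at

$$\kappa=\frac{\sqrt{\hat q}}{\sqrt{\hat q}+\sqrt{1-\hat q}}=\hat q+\frac s2+O(s^2).$$

Since $\kappa-\hat q=(1-\hat w)(\hat\xi-\hat q)\le\frac34(1-\hat w)$, this forces $1-\hat w\ge s/2$. By the central limit theorem, the event $t^{-1/2}\le s\le2t^{-1/2}$ has probability bounded away from zero.

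Take $t=\lceil T^{1/3}\rceil$. Then $\mathrm E\,\Phi(\tilde\delta)-2$ is at least a positive multiple of $1/t$, while the right side of (2.1) is $O(T^{-5/3})$. Thus $R-d/2T$ is at least a positive multiple of $T^{-4/3}$, and (3.3) fails.

*Example 2.* (The constant $A$ can vanish.) Let $y\sim N(\theta x,1)$, $q(1)=1$, and $r(2\mid\xi)=1/2-\xi^2$ for $|\xi|\le1/2$. Then $G=\hat G=1$ and $H(\theta,\xi)=5/2-3\xi^2$. Case (i) holds with $\xi^*=0$. The criterion in Step 2 does not depend on the data, so $\hat\xi=0$ and $A=0$.

## 5. Conclusion

Under (R1)–(R3), the risk of a two-stage plan is $\mathrm E\,\Phi(\tilde\delta)/2T$ up to the error in (2.1), however the design is chosen. At a nondegenerate optimum, Kanamori's theorem is the Taylor expansion of this mean. The constants $A$ and $C$ measure the variance of the estimated design, and $B$ measures the cost of drawing the pilot from $q$. We have not determined the optimal pilot size in case (ii).

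## Appendix: Proof of Theorem 3.1

Translate $\Theta$ so that $\theta^*=0$. Let $|\phi|_j$ denote the $C^j$ norm of a function $\phi$. We write $X=O_*(a)$ if $(\mathrm E|X|^m)^{1/m}=O(a)$ for every $m$. By Hölder's inequality, $O_*(a)\,O_*(b)=O_*(ab)$.

We use two textbook inequalities.

* **Marcinkiewicz–Zygmund** (Chow and Teicher (1997), Section 10.3). For $m\ge2$ and independent centered $X_1,\dots,X_N$,
$$\mathrm E\Big|\sum_s X_s\Big|^m\le c_mN^{m/2}\max_s\mathrm E|X_s|^m .$$
* **Sobolev** (Adams and Fournier (2003), Theorem 4.12). For $m>d$ and $\phi\in C^1(\Theta)$,
$$\sup_\Theta|\phi|^m\le c_{m,\Theta}\int_\Theta(|\phi|^m+|\nabla\phi|^m).$$

### A.1 Perturbation of a minimizer

**Lemma A.1.** *Let $U$ be compact and convex with $0$ in its interior. Suppose that $f(u)-f(0)\ge c_0|u|^2$ on $U$ and $|f|_4\le1/c_0$, where $c_0>0$. For $h\in C^3(U)$, put $\eta=|h|_3$, $J=\nabla^2f(0)$ and*

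$$W=-J^{-1}\nabla h(0),\qquad V=-J^{-1}\big\{\nabla^2h(0)W+\tfrac12\nabla^3f(0)[W,W]\big\}.$$

*Then $W=O(\eta)$, $V=O(\eta^2)$, and every minimizer $\hat u$ of $f+h$ satisfies*

$$\hat u=W+O(\eta^2)=W+V+O(\eta^3).$$

*The constants depend only on $c_0$ and $U$.*

*Proof.* The growth condition gives $\nabla f(0)=0$ and $J\ge2c_0I$, hence the bounds on $W$ and $V$. Also

$$c_0|\hat u|^2\le f(\hat u)-f(0)\le h(0)-h(\hat u)=O(\eta|\hat u|),$$

so $\hat u=O(\eta)$. For $\eta$ above any fixed positive threshold, these bounds already imply the claim. For $\eta$ below a suitable threshold, $\hat u$ is interior, and

$$0=\nabla(f+h)(\hat u)=\nabla h(0)+J\hat u+\nabla^2h(0)\hat u+\tfrac12\nabla^3f(0)[\hat u,\hat u]+O(\eta^3).$$

This gives $\hat u=W+O(\eta^2)$. Substituting that estimate in the two second-order terms gives $\hat u=W+V+O(\eta^3)$. ∎

### A.2 Proof of Lemma 2.1

All constants in this subsection are independent of the plan. Let $r_s$ be the distribution from which $x_s$ is drawn. It is a function of $D_0$, and equals $q$ for $s\le t$. The mle minimizes $f+h$, where

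$$f(\theta)=\frac1T\sum_{s=1}^TKL(\theta\mid r_s),\qquad h(\theta)=\frac1T\sum_{s=1}^T\{\ell(z_s,\theta)-KL(\theta\mid r_s)\}.$$

The function $f$ depends only on $D_0$, and its Hessian at $0$ is $K=K(\tilde\delta)$. It satisfies the hypotheses of Lemma A.1 with a nonrandom $c_0$. The bound on $|f|_4$ comes from (R1). Quadratic growth follows near $0$ from (R2) and Taylor's formula, and away from $0$ from (R3).

The summands of $h$ with $s\le t$ are independent and centered. Those with $s>t$ are independent and centered given $D_0$. Applying the Marcinkiewicz–Zygmund inequality to each group shows that every derivative of $h$ of order at most four is $O_*(T^{-1/2})$ at each $\theta$, uniformly in $\theta$. Sobolev's inequality and Fubini's theorem then give $|h|_3=O_*(T^{-1/2})$.

Put $g=\nabla h(0)$. Lemma A.1 yields

$$\hat\theta=W+V+O_*(T^{-3/2}),\qquad W=-K^{-1}g=O_*(T^{-1/2}),\qquad V=O_*(T^{-1}). \tag{A.1}$$

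Insert this in $KL(\theta\mid q)=\frac12\theta'G\theta+N(\theta)+O(|\theta|^4)$, where $N$ is the cubic Taylor term. With $M(\delta)=K(\delta)^{-1}GK(\delta)^{-1}$, we obtain

$$KL(\hat\theta\mid q)=\tfrac12g'M(\tilde\delta)g+P(Z)+O_*(T^{-2}). \tag{A.2}$$

Here $Z=(\nabla h(0),\nabla^2h(0))$ and $P(Z)=W'GV+N(W)$. All we need to know about $P$ is that it is a homogeneous cubic polynomial whose coefficients are bounded functions of $D_0$.

*The cubic form.* Write $Z=Z_0+Z_1$, where $Z_0=O_*(\sqrt t/T)$ collects the summands with $s\le t$. Given $D_0$, the vector $Z_1$ has mean zero. Second and third moments of independent centered vectors add, so those of $Z_1$ are $O(T^{-1})$ and $O(T^{-2})$. Expanding $P(Z_0+Z_1)$ therefore gives

$$\mathrm E\{P(Z)\mid D_0\}=O\big(|Z_0|^3+|Z_0|/T+T^{-2}\big).$$

Since $t\le T$, it follows that

$$\mathrm E\,P(Z)=O\big((1+\sqrt t)/T^2\big). \tag{A.3}$$

*The quadratic form.* Let $g_0$ be the pilot part of $g$. By (R1),

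$$\mathrm E(gg'\mid D_0)=g_0g_0'+\frac{(n-t)G+(T-n)H(0,\hat\xi)}{T^2}=\frac KT+F,\qquad F=g_0g_0'-\frac{tG}{T^2}.$$

We have $\mathrm EF=0$ and $F=O_*(t/T^2)$. As $\operatorname{Tr}M(\tilde\delta)K=\Phi(\tilde\delta)$, for any nonrandom $\delta$,

$$\mathrm E\,g'M(\tilde\delta)g=\frac{\mathrm E\,\Phi(\tilde\delta)}T+\mathrm E\operatorname{Tr}\{M(\tilde\delta)-M(\delta)\}F. \tag{A.4}$$

The map $M$ is Lipschitz by (R2). By the Cauchy–Schwarz inequality, the last term is $O\big(tT^{-2}(\mathrm E|\tilde\delta-\delta|^2)^{1/2}\big)$. Now (A.2)–(A.4) give (2.1). ∎

### A.3 The estimated design

Put $\hat v=(\hat G,\hat\theta_0)$ and $v^*=(G,0)$. The pilot is a passive sample of size $t$, so (A.1) gives

$$\hat\theta_0=\frac1t\sum_{s\le t}a_s+O_*(t^{-1}),\qquad a_s=-G^{-1}\nabla\ell(z_s,0). \tag{A.5}$$

Expand $G(\hat\theta_0;x_s)$ around $0$. By (R2), the average of the derivatives $\nabla G(0;x_s)$ is $\nabla G(0,q)+O_*(t^{-1/2})$. Hence

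$$\hat G=\frac1t\sum_{s\le t}G(0;x_s)+\nabla G(0,q)[\hat\theta_0]+O_*(t^{-1}). \tag{A.6}$$

In particular $\hat v-v^*=O_*(t^{-1/2})$.

Call an event *negligible* if its probability is $O(T^{-m})$ for every $m$. By Markov's inequality and $T^\epsilon/t\to0$, the event $|\hat v-v^*|>\rho$ is negligible for each fixed $\rho>0$. Choose $\rho$ so small that $\Psi(\delta,v)$ is $C^4$ for all designs $\delta$ and all $|v-v^*|\le\rho$. For such $v$,

$$|\Psi(\cdot,v)-\Phi|_3=O(|v-v^*|). \tag{A.7}$$

*The endpoints.* In case (i) or (iii), $\partial_w\Phi$ has one sign and is bounded away from zero on a neighborhood of the set of minimizers of $\Phi$. Outside that neighborhood, $\Phi$ exceeds its minimum by a fixed amount. Decrease $\rho$ if necessary. By (A.7), when $|\hat v-v^*|\le\rho$, the point $\hat\delta$ lies in the neighborhood and $\partial_w\Psi(\hat\delta,\hat v)$ has that same sign. Since $\hat\delta$ is a minimizer, this forces $\hat w=0$ in case (i) and $\hat w=1$ in case (iii).

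*The free variable.* In cases (i) and (ii), regard $\Phi$ and $\Psi$ as functions of $u$, with $w=0$ in case (i). The minimizer $u^*$ is unique and interior and $\Lambda$ is positive definite, so $\Phi$ grows quadratically on its compact domain. When $|\hat v-v^*|\le\rho$, apply Lemma A.1 at $u^*$, with $f=\Phi$ and $h=\Psi(\cdot,\hat v)-\Phi$. Expanding $\nabla h(u^*)$ in $\hat v$ gives

$$\hat u-u^*=-\Lambda^{-1}\,\partial_v\nabla_u\Psi(\delta^*,v^*)[\hat v-v^*]+O(|\hat v-v^*|^2).$$

This relation also holds when $|\hat v-v^*|>\rho$, because $\hat u$ is bounded. Substituting (A.5) and (A.6), we get

$$\hat u-u^*=-\Lambda^{-1}\,\frac1t\sum_{s\le t}\{b(x_s)+\Gamma a_s\}+O_*(t^{-1}), \tag{A.8}$$

where

$$b(x)=\partial_S\nabla_u\Psi(\delta^*,v^*)[G(0;x)-G],\qquad \Gamma_{ij}=\frac{\partial^2\,\Psi(\delta,G(\theta,q),\theta)}{\partial u^i\,\partial\theta^j}\bigg|_{\delta=\delta^*,\ \theta=0}.$$

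In case (i), $b_i(x)=\operatorname{Tr}\{G(0;x)-G\}\,\partial_{\xi^i}\{H(0,\xi)^{-1}\}|_{\xi=\xi^*}$.

The summands in (A.8) are independent, identically distributed and centered. Since $\mathrm E(a_s\mid x_s)=0$, the vectors $b(x_s)$ and $a_s$ are uncorrelated, and $a_s$ has covariance $G^{-1}$. Therefore $\hat u-u^*=O_*(t^{-1/2})$ and $\mathrm E(\hat u-u^*)(\hat u-u^*)'=\Sigma/t+O(t^{-3/2})$, with

$$\Sigma=\Lambda^{-1}\Big\{\int b(x)b(x)'q(x)\,dx+\Gamma G^{-1}\Gamma'\Big\}\Lambda^{-1}. \tag{A.9}$$

As $\nabla_u\Phi(\delta^*)=0$, Taylor's formula gives

$$\mathrm E\,\Phi(\hat u)=\Phi(\delta^*)+\frac{\operatorname{Tr}\Lambda\Sigma}{2t}+O(t^{-3/2}). \tag{A.10}$$

Finally, $\Lambda$ is positive definite and $\Sigma$ is positive semidefinite. So $\operatorname{Tr}\Lambda\Sigma\ge0$, with equality exactly when $\Sigma=0$.

### A.4 The three cases

The loss, the criterion $\Phi$ and the designs are bounded. Negligible events therefore contribute $O(T^{-m})$, for every $m$, to their means.

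*Case (i).* Outside a negligible event, $\tilde\delta=(t/T,\hat\xi)$. Taylor's formula in $w$ gives

$$\Phi(t/T,\hat\xi)=\Phi(0,\hat\xi)+\frac tT\big\{2B+O(|\hat\xi-\xi^*|+t/T)\big\}.$$

By (A.10),

$$\mathrm E\,\Phi(\tilde\delta)=\Phi(\delta^*)+\frac{2A}t+\frac{2Bt}T+O\Big(t^{-3/2}+\frac{\sqrt t}T+\frac{t^2}{T^2}\Big).$$

Also $\tilde\delta-\delta^*=O_*(t^{-1/2}+t/T)$. Lemma 2.1 with $\delta=\delta^*$ gives (3.1).

*Case (ii).* The event $\hat w<w^*/2$ is negligible, by (A.8) and Markov's inequality. Outside it, $\tilde\delta=\hat\delta+O(1/T)$ for large $T$, because $t=o(T)$. Hence $\tilde\delta-\delta^*=O_*(t^{-1/2})$, and by (A.10),

$$\mathrm E\,\Phi(\tilde\delta)=\Phi(\delta^*)+\frac{2C}t+O(t^{-3/2}+T^{-1}).$$

Lemma 2.1 with $\delta=\delta^*$ gives (3.2).

*Case (iii).* Outside a negligible event determined by $D_0$, we have $n=T$ and the algorithm coincides with passive learning. The two risks thus differ by $O(T^{-2})$. Lemma 2.1, applied to passive learning as a plan with no pilot, gives (3.3). ∎

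## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*, 2nd ed., Academic Press, Amsterdam.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion, *Ann. Statist.*, **6**, 434–451.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*, Springer, New York.

Chaudhuri, K., Kakade, S., Netrapalli, P. and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation, arXiv:1506.02348.

Chow, Y. S. and Teicher, H. (1997). *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed., Springer, New York.

Dette, H., Bornkamp, B. and Bretz, F. (2010). On the efficiency of adaptive designs, SFB 823 Discussion Paper 40/2010, TU Dortmund.

Fedorov, V. V. (1972). *Theory of Optimal Experiments*, Academic Press, New York.

Kanamori, T. (2002). Statistical asymptotic theory of active learning, *Ann. Inst. Statist. Math.*, **54**, 459–475.

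Sheena, Y. (2015). Asymptotic expansion of the risk of maximum likelihood estimator with respect to α-divergence as a measure of the difficulty of specifying a parametric model – with detailed proof, arXiv:1510.08226.

Wang, L. and Xi, N. M. (2026). Optimal subsampling beyond first order: pooling with a self-sizing pilot, arXiv:2612.11341.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations, *Ann. Inst. Statist. Math.*, **63**, 431–479.
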